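# Optimal Rates for Convex Optimization with Semi-Sensitive Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the dimension-independent excess risk of differentially private (DP) convex empirical risk minimization when the sensitive part of each example takes one of $k$ values. For $G$-Lipschitz losses on a domain of radius $R$, and all $\varepsilon\le 1$ and $0\le\delta\le\varepsilon/(4\log_2k)$, it is

$$\Theta\left(RG\cdot\min\left\{1,\ \frac{\sqrt[4]{\ln k\cdot\min\{\ln k,\ \ln(\varepsilon/\delta)\}}}{\sqrt{\varepsilon n}}\right\}\right).$$

This improves both the upper and the lower bound of Ghazi et al. (2024), and the case $\delta=0$ answers their question about pure DP. We also obtain the optimal rate for strongly convex losses, without assuming smoothness. Along the way, we give a polynomial-time pure-DP algorithm that answers adaptively chosen linear queries at the square-root rate.

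## 1 Introduction

An instance of empirical risk minimization (ERM) consists of a dataset $D=\{x_i\}_{i\in[n]}\in\mathcal X^n$ and a loss $\ell:\mathcal W\times\mathcal X\to\mathbb R$. Writing $\mathcal L(w;D):=\frac1n\sum_i\ell(w;x_i)$, we seek a point $w\in\mathcal W$ with small *excess risk* $\mathcal L(w;D)-\min_{w'}\mathcal L(w';D)$. Under differential privacy (Dwork et al., 2006), the best excess risk for general convex Lipschitz losses grows polynomially with the dimension (Bassily et al., 2014).

The dimension disappears when only a discrete part of each example needs protection. In *semi-sensitive DP*, we have $\mathcal X=\mathcal X^{\rm pub}\times\mathcal X^{\rm priv}$, and privacy is required only for the second component, which has $k=|\mathcal X^{\rm priv}|$ possible values. This covers label DP (Ghazi et al., 2021). When $\mathcal X^{\rm pub}$ is a single point, it is ordinary ("full") DP over a universe of size $k$.

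To our knowledge, the best bounds for this problem are those of Ghazi, Kamath, Kumar, Manurangsi, Meka and Zhang (2024). For $m$ convex $G$-Lipschitz problems on domains of radius $R$, and $\varepsilon<\ln(1/\delta)$, they achieve expected excess risk

$$O\left(RG\cdot\frac{\sqrt[4]{\ln k\cdot\ln(1/\delta)}\cdot\sqrt{\ln(mn)+\ln\ln k+\ln\big(\sqrt{\ln(1/\delta)}/\varepsilon\big)}}{\sqrt{\varepsilon n}}\right).\tag{1}$$

They also prove a lower bound of $\Omega(RG\min\{1,\sqrt{\ln k/(\varepsilon n)}\})$ for $\delta=O(\varepsilon/k)$. They leave two questions open. One is to close the gap between these bounds. The other concerns $\delta=0$, where (1) is vacuous: can a pure-DP algorithm have error polylogarithmic in $k$?

### 1.1 Our Contributions

We answer both questions. Our bounds are expressed through

$$\Gamma:=\min\{\ln k,\ \varepsilon+\ln(e+\varepsilon/\delta)\},\qquad b:=\frac{\sqrt{\Gamma\ln k}}{\varepsilon},\tag{2}$$

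with the convention $\varepsilon/0=\infty$.

**Theorem 1** (Informal; see Theorem 14). *For all $\varepsilon>0$ and $\delta\ge0$, there is an $(\varepsilon,\delta)$-semi-sensitive DP algorithm for $m$ convex $G$-Lipschitz ERM problems of radius $R$ whose largest excess risk has expectation $O\big(RG\sqrt{b\ln(2m)/n}\big)$.*

In the range where (1) applies, $\Gamma=O(\ln(1/\delta))$. Theorem 1 therefore replaces the last factor in the numerator of (1) by $\sqrt{\ln(2m)}$, and it replaces $\ln(1/\delta)$ by $\ln k$ whenever the latter is smaller. For one problem under pure DP, the bound is $O(RG\sqrt{\ln k/(\varepsilon n)})$. The remaining dependence on $\delta$ is necessary.

**Theorem 2** (Informal; see Theorem 18). *For $\varepsilon\le1$ and $0\le\delta\le\varepsilon/(4\log_2k)$, a single convex ERM problem can require expected excess risk $\Omega\big(RG\min\{1,\sqrt{b/n}\}\big)$.*

The same quantity $b$ governs strongly convex losses. Here Ghazi et al. (2024) assume smoothness, and their bound depends on the condition number. Ours needs no smoothness.

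**Theorem 3** (Informal; see Theorems 15 and 19). *For $m$ ERM problems with $G$-Lipschitz $\mu$-strongly convex losses, the expected largest excess risk can be made $O\big(\frac{G^2}{\mu}\cdot\frac{b\ln(2m)}{n}\big)$. For $m=1$ and the parameters of Theorem 2, the optimal rate is $\Theta\big(\frac{G^2}{\mu}\min\{1,b/n\}\big)$.*

Our optimal pure-DP algorithm takes exponential time. A second algorithm runs in polynomial time. For $\varepsilon\le1$ it attains the rates above whenever $\varepsilon\ge k^{-O(1)}$ or $\delta\ge\varepsilon k^{-O(1)}$. Otherwise it attains them with $\ln(k/\varepsilon)$ in place of $\Gamma$. It rests on a new result for online queries, which we state here for full DP.

**Theorem 4** (Informal; see Theorem 8). *For $\varepsilon\le1$, there is an $\varepsilon$-DP algorithm that answers $T$ adaptively chosen linear queries over a universe of size $k$ with expected maximum error $O\big(\sqrt{\ln k\cdot\ln(2T)/(\varepsilon n)}\big)$. The queries may take values in Euclidean unit balls. The expected running time is polynomial in $n,k,T$ and their dimension.*

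### 1.2 Technical Overview

**Queries That Depend on the Synthetic Data.** Suppose that we release synthetic data $\mathbf p$ and run subgradient descent on it. The result is good for $D$ if the subgradients of $\mathbf p$ and $D$ are close on average along the trajectory. This amounts to accuracy on one vector-valued query, which itself depends on $\mathbf p$.

We sample $\mathbf p$ with one call to the exponential mechanism. The base measure is the law of a walk that makes multiplicative updates in *random* directions and stops after a geometric number of steps. One extra step increases this measure by a factor of at most two. If $\mathbf p$ is inaccurate on its own query, however, one extra step increases its expected weight by a much larger factor. Hence inaccurate points have little mass. The argument uses no composition and no union bound over examples or iterations, so no $\ln n$ appears.

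**Online Queries.** The efficient algorithm keeps a hypothesis, tests it on each query, and updates it when a test fails. We design a test for which the log-likelihood of any run has second derivative bounded from below, however many tests pass. This gives approximate DP directly, and pure DP after a sparse perturbation of the input. Making the perturbation vanish on all $nk$ coordinates would cost a factor depending on $n$. We instead allow it to be nonzero and estimate its effect with a second copy of the algorithm, whose own perturbation is sparser, and so on.

**Comparison to Previous Work.** Solving convex problems with private multiplicative weights (Hardt and Rothblum, 2010) goes back to Ullman (2015) and Feldman et al. (2017). From Ghazi et al. (2024) we take linear vector queries and the idea of keeping one distribution per example. Private sampling of synthetic data is due to Blum et al. (2008), and bounded log-likelihood scores appear in, e.g., Wang et al. (2015). A different structural modification of the exponential mechanism was recently used for learning by Moran and Yan (2026). Our online update is the $p$-norm algorithm (see Gentile, 2003, and Jain and Thakurta, 2012, for mirror descent in private query release). Our test is a variant of the sparse vector technique (Dwork et al., 2009).

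For *fixed* workloads, the square-root rate under pure DP was posed as a problem by Nikolov and Ullman (2021). It was obtained by Nikolov (2023) for Euclidean error, by Fitzsimons (2026) for maximum error, and by Zou (2026) for maximum error in polynomial time. These results do not give Theorem 1 or 4. Subgradient queries are adaptive, and fixing them in advance through a net brings back the dimension.

The principle that a curvature bound and a sparse input perturbation together yield pure DP is Zou's, and Lemma 10(ii) is a discrete form of it. What we add to it are the online test and the correction of the perturbation. Nikolov and Tang (2026) study adaptive queries under approximate DP, with bounds in terms of factorization norms. Chua et al. (2026) settle stochastic convex optimization under *local* label DP, where the dependence on $k$ is polynomial.

**Lower Bounds.** Like Ghazi et al. (2024), we split the examples into blocks that act on disjoint coordinates. They place a selection problem in each block. We place a fingerprinting instance (Bun et al., 2014; Dwork et al., 2015) of dimension $\log_2k$, and we repeat examples as in Steinke and Ullman (2016) to capture the dependence on $\delta$.

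## 2 Preliminaries

Unmarked norms are Euclidean, and $\mathcal B_2^d(R)$ is the centered ball of radius $R$ in $\mathbb R^d$. All implicit constants are absolute. We take $\mathcal X^{\rm priv}=[k]$ with $k\ge2$ and write $x_i=(x_i^{\rm pub},y_i)$. A *linear vector query* is a map $f:\mathcal X\to\mathcal B_2^d(1)$, and $f(D):=\frac1n\sum_if(x_i)$.

### 2.1 Differential Privacy

Two datasets are *neighbors* if one is obtained from the other by changing a single $y_i$. An algorithm $\mathrm A$ is *$(\varepsilon,\delta)$-semi-sensitive DP* if

$$\Pr[\mathrm A(D)\in S]\le e^\varepsilon\Pr[\mathrm A(D')\in S]+\delta$$

for all neighbors $D,D'$ and all events $S$. We omit $\delta$ when it is zero. For an interactive algorithm, the inequality must hold for its transcript with every analyst. Iterating it gives *group privacy*: datasets differing in $g$ sensitive values satisfy it with parameters $(g\varepsilon,\ ge^{g\varepsilon}\delta)$.

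### 2.2 Assumptions on the Loss Function

Each domain $\mathcal W$ is a compact convex subset of a Euclidean space. Each $\ell(\cdot;x)$ is convex and $G$-Lipschitz, and we fix a measurable choice of subgradients with $\|\nabla\ell(w;x)\|\le G$. The loss is *$\mu$-strongly convex* if, for all $w,w',x$,

$$\ell(w';x)\ge\ell(w;x)+\langle\nabla\ell(w;x),w'-w\rangle+\tfrac\mu2\|w'-w\|^2.$$

### 2.3 Standard Inequalities

Let $\Delta$ be the set of distributions on $[k]$.

**Fact 5.** *Let $q\ge2$.*

1. *(Csiszár, 1975.) Let $\mathcal C\subseteq\Delta$ be closed and convex, let $\tilde p\in\Delta$ have full support, and let $p'$ minimize $\mathrm{KL}(\cdot\|\tilde p)$ over $\mathcal C$. Then $\mathrm{KL}(p\|p')\le\mathrm{KL}(p\|\tilde p)$ for all $p\in\mathcal C$.*
2. *(Smoothness of $\ell_q$; see Ball et al., 1994.) For $\theta,u\in\mathbb R^N$, we have $\|\theta+u\|_q^2\le\|\theta\|_q^2+\langle\nabla\|\theta\|_q^2,u\rangle+(q-1)\|u\|_q^2$.*
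3. *(Hypercontractivity; Nelson, 1973.) If $Z\sim\mathcal N(c,\sigma^2)$, then $(\mathbb E|Z|^q)^{2/q}\le c^2+(q-1)\sigma^2$.*

## 3 Synthetic Data with Pure Semi-Sensitive DP

A *synthetic dataset* is a tuple $\mathbf p=(p_1,\dots,p_n)\in\Delta^n$. Its answer to a query $f$ is

$$f(\mathbf p):=\frac1n\sum_{i\in[n]}\sum_{y\in[k]}p_i(y)f(x_i^{\rm pub},y).$$

A *query rule* measurably assigns to each $\mathbf p$ a linear vector query $f_{\mathbf p}$ of a fixed dimension. The rule may depend on the public features, but not on $y_1,\dots,y_n$. Given rules $f^1,\dots,f^m$, let

$$\mathrm{err}(\mathbf p):=\max_{j\in[m]}\|f^j_{\mathbf p}(D)-f^j_{\mathbf p}(\mathbf p)\|.$$

**Theorem 6.** *For every $\varepsilon>0$ and any $m$ query rules, there is an $\varepsilon$-semi-sensitive DP algorithm that outputs $\mathbf p\in\Delta^n$ with*

$$\mathbb E[\mathrm{err}(\mathbf p)^2]=O\left(\frac{\ln k\cdot\ln(2m)}{\varepsilon n}\right).$$

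### 3.1 Random Multiplicative Update

For $p\in\Delta$, let $\bar p(y):=\frac12p(y)+\frac1{2k}$. The map $p\mapsto\bar p$ is a bijection from $\Delta$ onto the closed convex set $\bar\Delta$ of distributions whose entries are all at least $\frac1{2k}$. With $\mathbf 1_y$ denoting the point mass at $y$, define the potential

$$\Psi_D(\mathbf p):=\sum_{i\in[n]}\mathrm{KL}(\bar{\mathbf 1}_{y_i}\|\bar p_i)\in[0,n\ln(2k)].$$

> **Algorithm 1: Random Update.** Input: $\mathbf p\in\Delta^n$. Parameter: $\eta>0$.
>
> 1. Draw $j\in[m]$ uniformly, and draw a standard Gaussian vector $z$ of the dimension of $f^j_{\mathbf p}$.
> 2. For each $i$, form the distribution $\tilde p_i(y)\propto\bar p_i(y)\exp\big(\eta\langle z,f^j_{\mathbf p}(x_i^{\rm pub},y)\rangle\big)$.
> 3. Return the $\mathbf p'$ for which each $\bar p'_i$ minimizes $\mathrm{KL}(\cdot\|\tilde p_i)$ over $\bar\Delta$.

The update never reads the sensitive features. Nevertheless, with probability $\frac1{2m}$ it guesses a useful direction.

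**Lemma 7.** *For all $\beta>0$, $D$ and $\mathbf p$, the output $\mathbf p'$ of Algorithm 1 satisfies*

$$\mathbb E\,e^{-\beta\Psi_D(\mathbf p')}\ge\frac{e^{-\beta\Psi_D(\mathbf p)}}{2m}\exp\left(\frac{\beta\eta n}{3}\mathrm{err}(\mathbf p)-4\beta\eta^2n\right).$$

*Proof.* Condition on $j$ being a fixed index that attains $\mathrm{err}(\mathbf p)$. Put

$$v_{iy}=f^j_{\mathbf p}(x_i^{\rm pub},y),\qquad\bar v_i=\sum_y\bar p_i(y)v_{iy},\qquad\varphi=f^j_{\mathbf p}(D)-f^j_{\mathbf p}(\mathbf p).$$

Using Fact 5(1) and $\bar{\mathbf 1}_{y_i}-\bar p_i=\frac12(\mathbf 1_{y_i}-p_i)$, we get

$$\Psi_D(\mathbf p)-\Psi_D(\mathbf p')\ge\sum_{i,y}\bar{\mathbf 1}_{y_i}(y)\ln\frac{\tilde p_i(y)}{\bar p_i(y)}=\frac{\eta n}2\langle z,\varphi\rangle-Q(z),$$

where

$$Q(z):=\sum_i\ln\sum_y\bar p_i(y)e^{\eta\langle z,v_{iy}-\bar v_i\rangle}.$$

Jensen's inequality over $y$ gives $Q\ge0$. Jensen's inequality over $z$, together with $\|v_{iy}-\bar v_i\|\le2$, gives $\mathbb EQ\le2\eta^2n$.

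Write $\varphi=\|\varphi\|u$ for a unit vector $u$, and condition further on $\langle z,u\rangle\ge0$, which has probability $\frac12$. The conditional mean of $\langle z,\varphi\rangle$ is $\sqrt{2/\pi}\,\|\varphi\|$. Since $Q\ge0$, the conditional mean of $Q$ is at most $4\eta^2n$. Thus, given an event of probability $\frac1{2m}$, the potential drops in expectation by at least $\frac{\eta n}3\mathrm{err}(\mathbf p)-4\eta^2n$. Applying Jensen's inequality on this event proves the lemma. ∎

### 3.2 The Algorithm

*Proof of Theorem 6.* Set $\beta=\varepsilon/\ln(k+1)$ and $\eta=\sqrt{\ln(4m)/(\beta n)}$. Start with every $p_i$ uniform, and let $\pi_t$ be the law of $\mathbf p$ after $t$ applications of Algorithm 1. Let $\pi=\sum_{t\ge0}2^{-t-1}\pi_t$. The algorithm is the exponential mechanism (McSherry and Talwar, 2007) that samples from

$$\frac1{Z_D}e^{-\beta\Psi_D(\mathbf p)}\,\pi(d\mathbf p),\qquad Z_D:=\int e^{-\beta\Psi_D}\,d\pi.$$

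Rejection sampling from $\pi$ does this exactly, with at most $e^{2\varepsilon n}$ trials in expectation.

**Privacy Analysis.** Neighboring datasets have the same $\pi$. Replacing $y_i$ by $y_i'$ changes $\Psi_D(\mathbf p)$ by $\frac12\ln(\bar p_i(y_i)/\bar p_i(y_i'))$. The entries of $\bar p_i$ lie in $[\frac1{2k},\frac{k+1}{2k}]$, so this change is at most $\frac12\ln(k+1)$ in absolute value. Hence $e^{-\beta\Psi_D(\mathbf p)}$ and $Z_D$ each change by a factor of at most $e^{\varepsilon/2}$.

**Utility Analysis.** Applying Algorithm 1 to a sample from $\pi$ produces the law $\sum_{t\ge0}2^{-t-1}\pi_{t+1}$, which is at most $2\pi$ as a measure. Integrating Lemma 7 against $\pi$ therefore gives

$$2Z_D\ge\frac1{2m}\int e^{-\beta\Psi_D(\mathbf p)}\exp\left(\frac{\beta\eta n}3\mathrm{err}(\mathbf p)-4\beta\eta^2n\right)\pi(d\mathbf p).$$

Divide by $Z_D$ and use $\beta\eta^2n=\ln(4m)$. The output then satisfies

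$$\mathbb E\big[(4m)^{\mathrm{err}(\mathbf p)/(3\eta)}\big]\le(4m)^5.$$

By Markov's inequality, $\Pr[\mathrm{err}(\mathbf p)\ge3\eta(5+t)]\le4^{-t}$ for all $t\ge0$. Hence $\mathbb E[\mathrm{err}(\mathbf p)^2]=O(\eta^2)$. ∎

## 4 Answering Online Linear Vector Queries

An analyst now submits queries $f_1,\dots,f_T$ and sees the answer $\hat f_t$ before choosing $f_{t+1}$. For a sequence of vectors $\mathbf z=(z_1,\dots,z_T)$ and $s\in[T]$, define the norm

$$\|\mathbf z\|_{(s)}:=\max_{S\subseteq[T],\,|S|=s}\Big(\frac1s\sum_{t\in S}\|z_t\|^2\Big)^{1/2}.$$

The *$s$-error* of an interaction is this norm of its sequence of errors. The $1$-error is the usual maximum error. Larger values of $s$ suffice for optimization and cost less.

**Theorem 8.** *Let $\varepsilon>0$ and $s\in[T]$. In each case below, there is an online algorithm with expected squared $s$-error*

$$O\left(\frac{\sqrt{a\ln k}\cdot\ln(2T/s)}{\varepsilon n}\right).$$

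- *(i) $(\varepsilon,\delta)$-semi-sensitive DP for $\delta>0$, with $a=\varepsilon+\ln(e+\varepsilon/\delta)$.*
- *(ii) $\varepsilon$-semi-sensitive DP, with $a=\varepsilon+4\ln(k+k/\varepsilon)$.*
- *(iii) $\varepsilon$-DP when there are no public features, with $a=\varepsilon+4\ln(2k)$.*

*With unit-cost real arithmetic and exact sampling, the expected running time is polynomial in $n,k,T,\lceil\varepsilon\rceil$ and the query dimensions.*

We represent $D$ by a histogram $h_D\in\mathbb R^N$. In cases (i) and (ii), $N=nk$ and $h_D$ is the indicator of $\{(i,y_i):i\in[n]\}$. In case (iii), $N=k$ and $h_D$ counts the occurrences of each value. Neighboring histograms differ by $\pm1$ in two coordinates. A query $f$ becomes a public matrix $A$ with columns of norm at most one and $Ah_D=nf(D)$.

Fix $q=2+\ln k$ and $q^*=q/(q-1)$, and let

$$\kappa:=(q-1)N^{2/q},\qquad H(h):=\kappa\|h\|_{q^*}^2,\qquad\tau:=2+\ln(T/s).$$

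Hölder's inequality and the form of $h_D$ give

$$\|h\|_1^2\le H(h)\le qN\|h\|_2^2,\qquad H(h_D)\le qk^{2/q}n^2\le e^2qn^2.\tag{3}$$

### 4.1 From Curvature to Privacy

**Definition 9.** A function $P:\mathbb R^N\to[0,\infty)$ has *curvature at most $\rho$ along $v$* if $t\mapsto e^{\rho t^2/2}P(h+tv)$ is log-convex for every $h$.

For smooth positive $P$, this says that $\frac{d^2}{dt^2}\ln P(h+tv)\ge-\rho$. Curvature bounds add under products. By Hölder's inequality, a common bound is preserved under sums and integrals. Part (ii) below is the form of the smoothing principle of Zou (2026) that we use.

**Lemma 10.** *Let $a\ge\varepsilon>0$ and $M=2a/\varepsilon$. Suppose that $P:\mathbb R^N\to[0,1]$ has curvature at most $\varepsilon^2/(2a)$ along $v$. Then, for every $h$:*

- *(i) $P(h+v)\le e^\varepsilon\big(P(h)+e^{-a}/M\big)$.*
- *(ii) If $P(h+Mv)\le e^aP(h)$, then $P(h+v)\le e^\varepsilon P(h)$.*

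*Proof.* Log-convexity at the points $0,1,M$ gives

$$P(h+v)\le e^{\varepsilon/2}P(h)^{1-1/M}P(h+Mv)^{1/M}.$$

Since $a/M=\varepsilon/2$, this proves (ii). For (i), use $P(h+Mv)^{1/M}\le1=e^{\varepsilon/2}(e^{-a})^{1/M}$ and the weighted AM–GM inequality. ∎

### 4.2 The Base Algorithm

Algorithm 2 accepts any real vector $h$. We describe it for $T\ge L$. If $T<L$, we submit each query $L$ times, use $(TL,sL)$ in place of $(T,s)$, and average the answers. This leaves $\tau$ unchanged. By convexity, the $s$-error of the averages is at most the $sL$-error of the individual answers.

> **Algorithm 2: Test and Update.** Input: $h\in\mathbb R^N$. Parameters: $\rho>0$ and an integer $L\ge1$.
>
> Let $\omega=\frac{L}{20T}e^{-\tau}$, and let $\sigma_i^2=\frac{5(L+i)^2}{\rho L}$ for $i\ge0$. Initialize $\theta=0$, $i=1$, $W=1$.
>
> On query $A$, repeat the following *test* until it passes.
>
> 1. Compute $\hat h=\nabla\frac12\|\theta\|_q^2$, then $r=\|A(h-\hat h)\|/\sigma_i$ and the *weight* $\gamma=\omega\cosh r$.
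> 2. With probability $\big(\frac{W}{W+\gamma}\big)^2$ the test *passes*. Set $W\leftarrow W+\gamma$ and answer $A\hat h$.
> 3. Otherwise it *fails*. Draw $o\sim\mathcal N(Ah,\sigma_i^2I)$, and set $\theta\leftarrow\theta+\kappa^{-1}A^\top(o-A\hat h)$, $i\leftarrow i+1$, $W\leftarrow1$.

The tests made with a given value of $i$ form *epoch $i$*. We measure progress by

$$\Phi(\theta):=\kappa\big(\|\theta\|_q^2-2\langle\theta,h\rangle+\|h\|_{q^*}^2\big).$$

This is nonnegative by Hölder's inequality, and $\Phi(0)=H(h)$.

**Lemma 11.** *Given the past, the update $\theta\to\theta'$ in Step 3 satisfies $\mathbb E\Phi(\theta')\le\Phi(\theta)-\sigma_i^2(r^2-1)$.*

*Proof.* Let $\varphi=A(h-\hat h)$ and $c=\theta+\kappa^{-1}A^\top\varphi$. The vector $\theta'$ is Gaussian with mean $c$, and its coordinates have variance at most $\sigma_i^2/\kappa^2$. Apply Jensen's inequality, Fact 5(3), and the triangle inequality in $\ell_{q/2}$:

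$$\mathbb E\|\theta'\|_q^2\le\Big(\sum_{l\in[N]}\big(c_l^2+(q-1)\sigma_i^2/\kappa^2\big)^{q/2}\Big)^{2/q}\le\|c\|_q^2+\frac{\sigma_i^2}\kappa.$$

Since $\|A^\top\varphi\|_q\le N^{1/q}\|\varphi\|$, Fact 5(2) gives

$$\|c\|_q^2\le\|\theta\|_q^2+\frac{2\langle A\hat h,\varphi\rangle+\|\varphi\|^2}{\kappa}.$$

Therefore

$$\mathbb E\Phi(\theta')-\Phi(\theta)\le2\langle A\hat h-Ah,\varphi\rangle+\|\varphi\|^2+\sigma_i^2=\sigma_i^2-\|\varphi\|^2.\qquad∎$$

**Lemma 12** (Utility). *For every $h$ and every analyst, including one who knows $h$, Algorithm 2 estimates $A_1h,\dots,A_Th$ with expected squared $s$-error*

$$O\left(\frac{\tau^2L}\rho+\frac{H(h)}L\right).$$

*The expected number of failed tests is $O\big(L+\rho H(h)/(\tau^2L)\big)$.*

*Proof.* Let $U$ be the number of failed tests, and let $X=\sum_{i=1}^U\sigma_i^2$. If $U<L$, then $\sigma_{U+1}\le2\sigma_0$. Otherwise, each of the last $L$ terms of $X$ is at least $\sigma_{U+1}^2/4$. In both cases,

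$$\sigma_{U+1}^2\le4\sigma_0^2+4X/L.\tag{4}$$

*Failed tests.* For now, stop the process after a fixed finite number of tests, so that all expectations are finite. Let $X'$ be the part of $X$ that comes from failed tests with $r\le\tau$. A test with $r\le\tau$ fails with probability at most $2\gamma\le L/(10T)$. The sum of $\sigma_i^2$ over all tests is at most $X+T\sigma_{U+1}^2$. By (4) and $L\le T$,

$$\mathbb EX'\le\frac L{10T}\,\mathbb E[X+T\sigma_{U+1}^2]\le\frac12\mathbb EX+\frac25L\sigma_0^2.$$

Summing Lemma 11 over the failed tests gives $\tau^2\,\mathbb E[X-X']-\mathbb EX\le H(h)$. As $\tau\ge2$, these two inequalities imply

$$\mathbb EX\le4H(h)/\tau^2+2L\sigma_0^2.\tag{5}$$

By monotone convergence, (5) also holds without stopping. Since $U\le X/\sigma_0^2$, this proves the bound on $\mathbb EU$. In particular, the algorithm terminates almost surely.

*Passed tests.* Within one epoch, consider the total weight of the tests passed so far, plus $W$ if no test of the epoch has failed. This quantity starts at $1$. It is a nonnegative supermartingale, because

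$$\Big(\frac W{W+\gamma}\Big)^2(W+2\gamma)\le W.$$

So, given that an epoch starts, its passed tests have expected total weight at most one. Summing over epochs,

$$\mathbb E\sum_{\text{passed tests}}\sigma_i^2\gamma\le\mathbb E[X+\sigma_{U+1}^2].\tag{6}$$

The function $r^2e^{-r}$ decreases for $r\ge2$, and $e^r\le2\gamma/\omega$. Hence every test satisfies

$$r^2\le4\tau^2(1+e^{r-2\tau})\le4\tau^2(1+6s\gamma/L).$$

The answer given at a passed test has error $\sigma_ir$. The squared $s$-error is therefore at most

$$4\tau^2\sigma_{U+1}^2+\frac{24\tau^2}L\sum_{\text{passed tests}}\sigma_i^2\gamma.$$

By (4)–(6), its expectation is $O(\tau^2\sigma_0^2+H(h)/L)$. Finally, $\sigma_0^2=5L/\rho$. ∎

A *record* of a run lists the queries, the test outcomes and the vectors $o$. It determines every $\hat h$, and hence every answer, without reference to $h$. Its *likelihood* is the product of the conditional probabilities of the test outcomes and the conditional densities of the vectors $o$.

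**Lemma 13** (Curvature). *As a function of $h$, the likelihood of any fixed record has curvature at most $\rho\|v\|_1^2$ along every $v$.*

*Proof.* Suppose that epoch $i$ has tests with weights $\gamma_1,\dots,\gamma_j$, and put $W_l=1+\gamma_1+\dots+\gamma_l$. The probabilities of passing telescope. If all the tests pass, the epoch contributes the factor $W_j^{-2}$. Otherwise, it contributes a Gaussian density multiplied by

$$W_{j-1}^{-2}-W_j^{-2}=\gamma_j\,(W_{j-1}+W_j)\,W_{j-1}^{-2}\,W_j^{-2}.$$

Restrict to a line $h+tv$ and put $c=\|v\|_1/\sigma_i$. Each weight has the form $\omega\cosh\|u_0+tu_1\|$ with $\|u_1\|\le c$. It is log-convex, because $\ln\cosh$ is convex and increasing on $[0,\infty)$. Thus $\gamma_j(W_{j-1}+W_j)$ is log-convex.

The function $u\mapsto\cosh\|u\|$ is smooth. Its Hessian has eigenvalues $\cosh\|u\|$ and $\sinh\|u\|/\|u\|\le\cosh\|u\|$. Hence $\gamma_l''\le c^2\gamma_l$, and so

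$$(\ln W_l)''\le W_l''/W_l\le c^2.$$

Each factor $W_l^{-2}$ thus has curvature at most $2c^2$. The Gaussian density has curvature at most $c^2$. The total over all epochs is at most

$$\sum_{i\ge1}\frac{5\|v\|_1^2}{\sigma_i^2}=\rho\|v\|_1^2\sum_{i\ge1}\frac L{(L+i)^2}\le\rho\|v\|_1^2.\qquad∎$$

For a deterministic analyst, the probability of an event is the integral of the likelihood over a set of records that does not depend on $h$. It therefore obeys the same curvature bound. Averaging extends this to randomized analysts.

### 4.3 The Private Algorithms

*Proof of Theorem 8(i).* Let $\rho=\varepsilon^2/(8a)$ and $L_*=n\sqrt{q\rho}/\tau$. The claimed error bound is $\Theta(q/L_*)$, so answering zero suffices if $L_*<1$. Otherwise, run Algorithm 2 on $h_D$ with $L=\lceil L_*\rceil$, and divide its answers by $n$. By Lemma 12 and (3), the expected squared $s$-error is $O(q/L_*)$, and $O(L_*)$ tests fail in expectation.

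Along the difference of two neighboring histograms, every event probability has curvature at most $4\rho=\varepsilon^2/(2a)$. Lemma 10(i) gives privacy, since $e^{\varepsilon-a}\varepsilon/(2a)\le\delta$. ∎

*Proof of Theorem 8(ii) and (iii).* For $j\ge0$, let

$$a_j=4^ja,\qquad\varepsilon_j=\frac{\varepsilon}{2^{j+2}},\qquad M_j=\frac{2a_j}{\varepsilon_j}=\frac{8^{j+1}a}\varepsilon,\qquad\rho_j=\frac{\varepsilon_j^2}{4a_j}=\frac{\varepsilon^2}{64a\cdot16^j}.$$

Put $L_*=n\sqrt{q\rho_0}/\tau$. The claimed bound is again $\Theta(q/L_*)$. We may assume that $L_*\ge1$ and $\varepsilon n\ge1$, since otherwise answering zero suffices. In both cases of the theorem we then have

$$a\ge1,\qquad N/\varepsilon\le ne^{a/4}.\tag{7}$$

Let $J=\lfloor\log_{64}L_*\rfloor$ and $L_j=64^{J-j}$.

> **Algorithm 3: Pure-DP Online Queries.**
>
> 1. For $j=0,\dots,J$, independently draw $u^j\in M_j\mathbb Z^N$ with $\Pr[u^j=M_jz]\propto e^{-a_j\|z\|_1}$. Set $h^j=h_D+u^j$ and $h^{-1}=0$.
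> 2. For $j=0,\dots,J$, start a copy of Algorithm 2 with input $h^j-h^{j-1}$ and parameters $\rho_j,L_j$.
> 3. Give each query to all the copies, and return the sum of their answers divided by $n$.

**Privacy Analysis.** Fix an analyst and an event. For $\mathbf g=(g^0,\dots,g^J)\in(\mathbb R^N)^{J+1}$, let $P(\mathbf g)$ be the probability of the event when Step 1 uses $h^j=g^j+u^j$. Let $v$ be a signed coordinate vector in block $j$.

Given $u^0,\dots,u^J$, the joint likelihood of the records is the product of the likelihoods of the copies. Moving along $v$ changes only the inputs of copy $j$ and, if $j<J$, of copy $j+1$. By Lemma 13 and integration, $P$ has curvature at most $\rho_j+\rho_{j+1}\le\varepsilon_j^2/(2a_j)$ along $v$.

Shifting one coordinate of $u^j$ by $M_j$ changes its probability by a factor of at most $e^{a_j}$. Hence $P(\mathbf g+M_jv)\le e^{a_j}P(\mathbf g)$, and Lemma 10(ii) yields

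$$P(\mathbf g+v)\le e^{\varepsilon_j}P(\mathbf g)\quad\text{for all }\mathbf g.$$

For neighbors $D,D'$, passing from $(h_D,\dots,h_D)$ to $(h_{D'},\dots,h_{D'})$ takes two such steps in each block. The total privacy loss is at most $\sum_j2\varepsilon_j\le\varepsilon$.

**Utility Analysis.** Each coordinate of $u^j$ has second moment

$$\frac{2M_j^2e^{-a_j}}{(1-e^{-a_j})^2}\le8M_j^2e^{-a_j}.$$

By (3), (7) and the bound $e^{-a_j/2}=O(a_j^{-7})$,

$$\mathbb EH(u^j)\le8qN^2M_j^2e^{-a_j}\le512\,qn^2\,64^ja^2e^{-a_j/2}=O(qn^2\,256^{-j}).$$

Since $\sqrt H$ is a norm, it follows that $\mathbb EH(h^j-h^{j-1})=O(qn^2\,256^{-j})$ for $0\le j\le J$. For $j=0$ this also uses the bound on $H(h_D)$ in (3).

Condition on $u^0,\dots,u^J$ and apply Lemma 12 to copy $j$, treating the other copies as part of its analyst. After averaging, its expected squared $s$-error is

$$O\left(\frac{\tau^2L_j}{\rho_j}+\frac{qn^2\,256^{-j}}{L_j}\right)=O\left(4^{-j}\,\frac{qn^2}{L_*}\right).$$

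The inputs of the copies sum to $h_D+u^J$. The only other error is therefore $A_tu^J$, and by (3),

$$\mathbb E\max_t\|A_tu^J\|^2\le\mathbb EH(u^J)=O(qn^2/L_*).$$

Add these errors by Minkowski's inequality and divide the answers by $n$. The expected squared $s$-error is $O(q/L_*)$, as claimed. Lemma 12 also shows that copy $j$ fails $O(L_j)$ tests in expectation, which gives the running time. ∎

## 5 From Linear Vector Queries to Convex Optimization

Consider losses $\ell_1,\dots,\ell_m$ on domains $\mathcal W_1,\dots,\mathcal W_m$. Let $\mathcal E_j$ be the excess risk of the point returned for problem $j$, and recall $b$ from (2).

**Theorem 14.** *Let $\varepsilon>0$ and $\delta\in[0,1)$. If the losses are convex and $G$-Lipschitz, and the domains lie in balls of radius $R$, then some $(\varepsilon,\delta)$-semi-sensitive DP algorithm achieves*

$$\mathbb E\max_{j\in[m]}\mathcal E_j=O\left(RG\cdot\min\left\{1,\sqrt{\frac{b\ln(2m)}n}\right\}\right).$$

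**Theorem 15.** *Let $\varepsilon>0$ and $\delta\in[0,1)$. If the losses are $\mu$-strongly convex and $G$-Lipschitz, then some $(\varepsilon,\delta)$-semi-sensitive DP algorithm achieves*

$$\mathbb E\max_{j\in[m]}\mathcal E_j=O\left(\frac{G^2}\mu\cdot\min\left\{1,\frac{b\ln(2m)}n\right\}\right).$$

Both results use projected subgradient descent, which needs the subgradients to be accurate only on average. The next lemma is standard, and its weights in part (ii) are those of Lacoste-Julien et al. (2012). Appendix A contains a proof.

**Lemma 16.** *Let $F=\mathcal L(\cdot;D)$. Starting from any $w_1\in\mathcal W$, let $w_{t+1}=\Pi_{\mathcal W}(w_t-\eta_t\tilde g_t)$, where $\Pi_{\mathcal W}$ is the Euclidean projection and the $\tilde g_t$ are arbitrary vectors of norm at most $G$. Put $\xi^2=\frac1s\sum_{t=1}^s\|\tilde g_t-\nabla F(w_t)\|^2$.*

- *(i) If $\mathcal W$ lies in a ball of radius $R$ and $\eta_t=\frac{2R}{G\sqrt s}$, then $\frac1s\sum_{t\le s}w_t$ has excess risk at most $\frac{2RG}{\sqrt s}+2R\xi$.*
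- *(ii) If $F$ is $\mu$-strongly convex and $\eta_t=\frac4{\mu(t+1)}$, then $\sum_{t\le s}\frac{2t}{s(s+1)}w_t$ has excess risk at most $\frac{4G^2}{\mu s}+\frac{2\xi^2}\mu$.*

*Proof of Theorems 14 and 15.* Every point has excess risk at most $2RG$ in the first setting and at most $G^2/(2\mu)$ in the second. It remains to prove the second term of each minimum.

We run $s=\lceil n/b\rceil$ steps of the appropriate method from Lemma 16 on each problem, from a fixed starting point. Let $\xi_j$ be the value of $\xi$ for problem $j$. By Lemma 16 and Jensen's inequality, it suffices to supply the vectors $\tilde g_t$ privately, in such a way that

$$\mathbb E\max_j\xi_j^2=O\big(G^2b\ln(2m)/n\big).\tag{8}$$

*Case $\Gamma=\ln k$.* Given $\mathbf p\in\Delta^n$, run the method on problem $j$ with

$$\tilde g_t=\frac1n\sum_{i,y}p_i(y)\nabla\ell_j\big(w_t;(x_i^{\rm pub},y)\big).$$

The iterates depend only on $\mathbf p$ and public information. Stacking the subgradients therefore defines a query rule:

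$$f^j_{\mathbf p}(x):=\frac1{G\sqrt s}\big(\nabla\ell_j(w_1;x),\dots,\nabla\ell_j(w_s;x)\big).$$

For this rule, $\xi_j=G\|f^j_{\mathbf p}(\mathbf p)-f^j_{\mathbf p}(D)\|$. Drawing $\mathbf p$ by Theorem 6 gives (8).

*Case $\Gamma<\ln k$.* Here $\delta>0$. Use Theorem 8(i), in which $a=\Gamma$, with $T=ms$. At step $t$ of problem $j$, submit the query $x\mapsto\nabla\ell_j(w_t;x)/G$. Project the answer onto the unit ball, which cannot increase its error, and multiply by $G$ to obtain $\tilde g_t$. Each problem uses $s$ queries, so $\max_j\xi_j$ is at most $G$ times the $s$-error. Since $T/s=m$, (8) follows.

In both cases the outputs are a post-processing of a private algorithm. ∎

**Remark 17** (Running time). Let $\varepsilon\le1$. The argument of the second case works with either part (i) or part (ii) of Theorem 8. Given subgradient and projection oracles, it proves Theorems 14 and 15 in expected polynomial time, with $\Gamma$ replaced by $\min\{\ln(k/\varepsilon),\ln(e+\varepsilon/\delta)\}$. This is $O(\Gamma)$ whenever $\varepsilon\ge k^{-O(1)}$ or $\delta\ge\varepsilon k^{-O(1)}$.

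## 6 Conclusion and Open Questions

For $\varepsilon\le1$ and $\delta\le\varepsilon/(4\log_2k)$, including pure DP, the ratio $b/n$ determines the optimal dimension-independent excess risk of both convex and strongly convex ERM.

When $\varepsilon$ is very small compared with $1/k$, our polynomial-time pure-DP algorithm loses a factor of $(1+\ln(1/\varepsilon)/\ln k)^{1/4}$ in the convex case. We do not know whether efficient or online algorithms can avoid this. Our lower bounds concern a single problem, and we have not determined the optimal dependence on $m$ in every regime.

## Appendix A. Proof of Lemma 16

Let $w^*$ minimize $F$. Write $d_t=\|w_t-w^*\|$ and $\xi_t=\|\tilde g_t-\nabla F(w_t)\|$. Since projection is nonexpansive,

$$\langle\tilde g_t,w_t-w^*\rangle\le\frac{d_t^2-d_{t+1}^2}{2\eta_t}+\frac{\eta_tG^2}2.$$

Taking $\mu=0$ in part (i), we have in both parts

$$F(w_t)-F(w^*)\le\frac{d_t^2-d_{t+1}^2}{2\eta_t}+\frac{\eta_tG^2}2+\xi_td_t-\frac\mu2d_t^2.$$

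For (i), average over $t$, and use $d_t\le2R$, $\frac1s\sum_t\xi_t\le\xi$ and the convexity of $F$.

For (ii), use $\xi_td_t\le\xi_t^2/\mu+\mu d_t^2/4$ and multiply by $t$:

$$t\big(F(w_t)-F(w^*)\big)\le\frac\mu8\big(t(t-1)d_t^2-t(t+1)d_{t+1}^2\big)+\frac{2G^2+s\xi_t^2}\mu.$$

The first term telescopes to a nonpositive sum. Summing over $t$, dividing by $s(s+1)/2$ and using convexity completes the proof. ∎

## Appendix B. Excess Risk Lower Bound

Throughout this appendix, $n\ge1$, $k\ge2$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/(4\log_2k)$.

**Theorem 18.** *For all $R,G>0$, there is a $G$-Lipschitz linear loss on a ball of radius $R$ for which every $(\varepsilon,\delta)$-semi-sensitive DP algorithm has, on some dataset, expected excess risk $\Omega\big(RG\min\{1,\sqrt{b/n}\}\big)$.*

**Theorem 19.** *For all $G,\mu>0$, there is a $G$-Lipschitz, $\mu$-strongly convex and $\mu$-smooth loss for which every $(\varepsilon,\delta)$-semi-sensitive DP algorithm has, on some dataset, expected excess risk $\Omega\big(\frac{G^2}\mu\min\{1,b/n\}\big)$.*

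### B.1 The Hard Distribution

Let $d,r,g$ be positive integers with $2^d\le k$ and $gr\le n$. Identify $\{\pm1\}^d$ with a subset of $[k]$, and let $B=\lfloor n/(gr)\rfloor$. Independently for each $j\in[B]$:

- Draw $\theta^j$ uniformly from $[-1,1]^d$.
- Given $\theta^j$, draw $y^j_1,\dots,y^j_r\in\{\pm1\}^d$ independently, each with independent coordinates and mean $\theta^j$.
- Put $g$ copies of each example $(j,y^j_i)$ into $D$.

The remaining examples have public feature $0$ and a fixed sensitive value. Let $Y^j=\frac1r\sum_iy^j_i$ and $Y=(Y^1,\dots,Y^B)$. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E\|Y\|\ge\frac{\mathbb E\|Y\|_1}{\sqrt{dB}}\ge\frac{B\cdot\mathbb E\|\theta^1\|_1}{\sqrt{dB}}=\frac{\sqrt{dB}}2.\tag{9}$$

For an $(\varepsilon,\delta)$-semi-sensitive DP algorithm with output $\hat w$, let $V=\mathbb E[Y\mid\hat w]\in[-1,1]^{dB}$. This is a fixed function of $\hat w$, so it has the same privacy guarantee.

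**Lemma 20.** *With $\varepsilon'=g\varepsilon$ and $\delta'=ge^{g\varepsilon}\delta$, we have $\mathbb E\|V\|^2\le6r\big(\sqrt{\varepsilon'/d}+\delta'\big)\,dB$.*

*Proof.* Fix a block $j$. The uniform prior gives $\mathbb E[\theta^j\mid D]=\frac r{r+2}Y^j$, and $\hat w$ is independent of $\theta^j$ given $D$. Hence

$$\mathbb E\|V^j\|^2=\mathbb E\langle V^j,Y^j\rangle=\frac{r+2}2\,\mathbb E\langle V^j,Y^j-\theta^j\rangle.$$

Since $\frac{r+2}2\le\frac{3r}2$, it suffices to show, for each $i\in[r]$, that $Z:=\langle V^j,y^j_i-\theta^j\rangle$ satisfies

$$\mathbb EZ\le3\sqrt{d\varepsilon'}+4d\delta'.\tag{10}$$

Define $Z'$ like $Z$, but compute $V^j$ from a dataset in which the $g$ copies of $y^j_i$ are replaced by copies of a fresh draw with mean $\theta^j$. By group privacy, $\Pr[Z\in S]\le e^{\varepsilon'}\Pr[Z'\in S]+\delta'$ for all $S$, and likewise with $Z$ and $Z'$ exchanged. Both variables lie in $[-2d,2d]$, and $\mathbb EZ'=0$. Hoeffding's inequality bounds each of $\Pr[Z'>t]$ and $\Pr[Z'<-t]$ by $e^{-t^2/(2d)}$.

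If $\varepsilon'\ge1$, then

$$\mathbb EZ\le\int_0^\infty\min\{1,e^{\varepsilon'-t^2/(2d)}\}\,dt+2d\delta'\le\sqrt{2d\varepsilon'}+\sqrt{\pi d/2}+2d\delta'.$$

If $\varepsilon'<1$, we compare both tails:

$$\Pr[Z>t]-\Pr[Z<-t]\le\Pr[Z'>t]-\Pr[Z'<-t]+(e^{\varepsilon'}-e^{-\varepsilon'})e^{-t^2/(2d)}+2\delta'.$$

Integrating over $[0,2d]$ gives

$$\mathbb EZ\le2\sinh(\varepsilon')\sqrt{\pi d/2}+4d\delta'\le3\varepsilon'\sqrt d+4d\delta'.$$

In both cases (10) follows. ∎

**Lemma 21.** *One can choose $d,r,g$ with $gr=\Omega(\min\{n,b\})$ so that every $(\varepsilon,\delta)$-semi-sensitive DP algorithm satisfies $\mathbb E\|V\|^2\le\frac34(\mathbb E\|Y\|)^2$.*

*Proof.* By (9) and Lemma 20, the desired inequality holds whenever

$$r\big(\sqrt{g\varepsilon/d}+ge^{g\varepsilon}\delta\big)\le1/32.\tag{11}$$

When using (11), we may ignore the requirement $gr\le n$. Indeed, if $gr>n$, we decrease $g$ or $r$ by one at a time, keeping both positive, until $gr\le n$. This preserves (11) and ends with $gr>n/2$.

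Let $d_0=\lfloor\log_2k\rfloor$, $\Gamma_0=\min\{d_0,\ln(e+\varepsilon/\delta)\}\ge1$ and $c=10^{-4}$. Then $b=\Theta(\sqrt{d_0\Gamma_0}/\varepsilon)$.

*Case 1: $\varepsilon\le c\Gamma_0$.* Take $d=d_0$, $g=\lfloor c\Gamma_0/\varepsilon\rfloor$ and $r=\lfloor\sqrt{d/\Gamma_0}\rfloor$. Then $gr=\Omega(b)$ and $r\sqrt{g\varepsilon/d}\le\sqrt c$. We have both $\delta/\varepsilon\le1/(4d)$ and $\delta/\varepsilon\le2e^{-\Gamma_0}$, so $\delta/\varepsilon\le e^{-\Gamma_0/2}/\sqrt d$. Consequently,

$$rge^{g\varepsilon}\delta\le c\sqrt{\Gamma_0}\,e^{(c-1/2)\Gamma_0}\le c,$$

and (11) holds.

*Case 2: $\varepsilon>c\Gamma_0$ and $d_0\ge64^2$.* Here $b=O(\sqrt{d_0})$. Take $d=d_0$, $g=1$ and $r=\lfloor\sqrt d/64\rfloor$. The left side of (11) is at most $2r/\sqrt d\le1/32$.

*Case 3: $\varepsilon>c\Gamma_0$ and $d_0<64^2$.* Here $b=O(1)$, and we argue directly. Take $d=r=g=1$, so that $Y$ is uniform on $\{\pm1\}^n$ and $\|Y\|^2=n$. The laws of $\hat w$ given $Y^j=1$ and given $Y^j=-1$ have total variation distance at most $1-e^{-\varepsilon}(1-\delta)\le\frac34$. Thus $\mathbb E(V^j)^2=\mathbb E[V^jY^j]\le\frac34$ for every $j$. ∎

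Fix the parameters from Lemma 21. For $j\in[B]$ and $y\in\{\pm1\}^d$, let $\phi(j,y)\in\mathbb R^{dB}$ equal $y/\sqrt d$ in block $j$ and zero elsewhere. Let $\phi$ vanish on all other examples. Then $\phi(D)=\lambda Y$ with $\lambda=gr/(n\sqrt d)$. By (9) and $B\ge n/(2gr)$,

$$\lambda\,\mathbb E\|Y\|\ge\sqrt{gr/(8n)}=\Omega\big(\min\{1,\sqrt{b/n}\}\big).\tag{12}$$

### B.2 Convex Case

*Proof of Theorem 18.* Let $\ell(w;x)=-G\langle w,\phi(x)\rangle$ on $\mathcal B_2^{dB}(R)$. The minimum empirical risk is $-RG\lambda\|Y\|$. Moreover,

$$\mathbb E\langle\hat w,Y\rangle=\mathbb E\langle\hat w,V\rangle\le R\sqrt{\mathbb E\|V\|^2}.$$

By Lemma 21, the excess risk averaged over $D$ and $\hat w$ is at least $(1-\sqrt{3/4})\,RG\lambda\,\mathbb E\|Y\|$. The theorem follows from (12). ∎

### B.3 Strongly Convex Case

*Proof of Theorem 19.* Let $R=G/(2\mu)$, and let $\ell(w;x)=\frac\mu2\|w-R\phi(x)\|^2$ on $\mathcal B_2^{dB}(R)$. This loss is $G$-Lipschitz, $\mu$-strongly convex and $\mu$-smooth. The excess risk of $\hat w$ is $\frac\mu2\|\hat w-R\lambda Y\|^2$. Conditional expectation minimizes mean squared error, so the average excess risk is at least

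$$\frac{\mu R^2\lambda^2}2\big(\mathbb E\|Y\|^2-\mathbb E\|V\|^2\big)\ge\frac{\mu R^2}8\big(\lambda\,\mathbb E\|Y\|\big)^2,$$

where the inequality uses Lemma 21. The theorem follows from (12). ∎
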